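# Mimicking the Piecewise Constant Oracle in a Multiscale Basis: an Inverse Ackermann Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Johnstone showed that wavelet shrinkage comes within a factor $\log^2 n$ of the risk of a piecewise constant fit whose partition is chosen by an oracle. No estimator can guarantee a factor of smaller order than $\log n$. We determine how much of this gap can be closed by coordinatewise shrinkage in a fixed *multiscale* orthonormal basis, for $n=2^J$ observations in Gaussian white noise of known level. Multiscale means that every sufficiently long interval supports a basis vector whose partial sums reach the order of the square root of the interval's length, as happens for wavelets.

The best factor has exact order $\alpha(n)\log n$, where $\alpha$ is the inverse Ackermann function. We construct a multiscale basis, with an $O(n)$ transform, in which hard thresholding at the universal level achieves this factor for every signal. Conversely, no choice of multiscale basis and coordinatewise nonlinearities achieves a smaller order, even on signals with at most one jump. The results concern orders of growth, and the constants are large.

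**Keywords:** Hard thresholding; Inverse Ackermann function; Oracle inequality; Orthonormal basis; Piecewise constant fitting.

## 1 Introduction

We observe

$$y_i=f_i+\sigma z_i,\qquad i=1,\dots,n,\qquad n=2^J\ge2,$$

with independent standard normal $z_i$ and known $\sigma>0$. An estimator of $f=(f_i)$ is judged by the risk $R(\hat f,f)=n^{-1}E\|\hat f-f\|^2$. Unless stated otherwise, $c$, $C$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and absolute.

### 1.1 The Piecewise Constant Oracle

Let $L(s)$ be the number of constant pieces of a vector $s$. Averaging the data over the best partition into intervals, supplied by an oracle, gives the ideal risk

$$\mathcal R(PC,f)=n^{-1}\min_s\{\|f-s\|^2+\sigma^2L(s)\}.$$

An estimator mimics this oracle to within the factor

$$\Lambda(\hat f)=\sup_f R(\hat f,f)/\mathcal R(PC,f).$$

Donoho and Johnstone (1994, Section 3) obtained $\Lambda=O(\log^2n)$ by transforming the data to a wavelet basis, shrinking each coefficient separately, and transforming back. One logarithm comes from their oracle inequality. The other counts the wavelets affected by a jump.

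On the other side, the minimax risk over vectors with three pieces is at least $c\sigma^2n^{-1}\log n$ for large $n$ (Shen, Han and Han, 2020, Proposition 2.2). Every estimator therefore has $\Lambda\ge c\log n$. Penalized least squares attains this order by searching over partitions. We ask how close one can get by shrinking coefficients in a basis fixed in advance.

### 1.2 Shrinkage in a Multiscale Basis

An estimator is *coordinatewise* in the orthonormal basis $(\psi_i)$ if

$$\hat f=\sum_i\eta_i(\langle y,\psi_i\rangle)\,\psi_i.$$

The $\eta_i$ are arbitrary measurable functions, which may depend on $i$, $n$ and $\sigma$. Write $S\psi(\tau)=\sum_{i\le\tau}\psi(i)$. This is the coefficient on $\psi$ of a unit step ending at $\tau$.

**Definition 1** *Let $B\ge1$. An orthonormal basis is $B$-multiscale if every interval $V\subset\{1,\dots,n\}$ with $|V|\ge B$ contains the support of a basis vector $\psi$ such that $\max_\tau|S\psi(\tau)|\ge|V|^{1/2}/B$.*

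By the Cauchy–Schwarz inequality, $|V|^{1/2}$ is the largest possible value. The condition thus asks that at every scale and location some basis vector respond strongly to a step. It holds for the Haar basis. It also holds for each Daubechies basis, with $B$ independent of $n$, because the rescaled discrete wavelets converge to the mother wavelet (Daubechies, 1988). It requires no dilation structure, smoothness or vanishing moments.

### 1.3 The Best Attainable Factor

Let $F^{(m)}$ denote the $m$-fold iterate of $F$. The Ackermann hierarchy and its inverse are

$$A_1(m)=2^m,\qquad A_{g+1}(m)=A_g^{(m)}(1),\qquad \alpha(n)=\min\{g\ge1:A_g(g)\ge n\}.$$

The function $\alpha$ tends to infinity more slowly than any fixed iterate of the logarithm.

**Theorem 1** *There are absolute constants $B_0$ and $C$ with the following property. For each $n=2^J\ge2$ there is a $B_0$-multiscale basis, depending only on $n$, in which hard thresholding at $\sigma(2\log n)^{1/2}$ satisfies*

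$$E\|\hat f-f\|^2\le C\min_s\{\|f-s\|^2+\sigma^2L(s)\,\alpha(n)\log n\}$$

*for all $f$ and $\sigma$. In particular, $\Lambda(\hat f)=O(\alpha(n)\log n)$.*

**Theorem 2** *Fix $B\ge1$. For $n\ge n_0(B)$, every coordinatewise estimator in every $B$-multiscale basis has*

$$\Lambda(\hat f)\ge\alpha(n)\log n/200.$$

*This remains true when the supremum defining $\Lambda$ is restricted to $f$ with at most one jump.*

**Corollary 1** *For each fixed $B\ge B_0$, the infimum of $\Lambda$ over $B$-multiscale bases and coordinatewise estimators has exact order $\alpha(n)\log n$ as $n\to\infty$.*

Within this class of methods, then, the second logarithm can be reduced to $\alpha(n)$ and no further.

### 1.4 Contents

Section 2 reduces Theorem 1 to a deterministic property and constructs the basis. Section 3 proves Theorem 2. Section 4 discusses related work and limitations. The remaining proofs are in Section 5.

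## 2 Thresholding and the Pile-up of Coefficients

### 2.1 A Risk Bound

Take $\sigma=1$. Hard thresholding pays $O(1)$ for a coefficient far above the threshold, but order $\log n$ for one somewhat below it. This leads us to the *pile-up number*

$$\pi(\mu)=\sup_{\epsilon>0}\#\{i:\epsilon\le|\mu_i|\le2\epsilon\}.$$

**Lemma 1** *Let $w\sim N(\theta,I_n)$ and $\hat\theta_i=w_i1\{|w_i|>(2\log n)^{1/2}\}$. For every $\mu$,*

$$E\|\hat\theta-\theta\|^2\le C\big[\|\theta-\mu\|^2+\#\{i:\mu_i\ne0\}+\{1+\pi(\mu)\}\log n\big].$$

The coefficients of a step tend to grow geometrically with scale, which suggests a bounded pile-up. However, a coefficient is unusually small when the step lies near the edge of a support. For example, the Haar vector of length $2^l$ containing $\tau$ has $|S\psi(\tau)|=2^{-l/2}\operatorname{dist}(\tau,2^l\mathbb Z)$. If $\tau=\sum_{t=0}^m2^{2^t}$, this lies in $[1,2]$ for $l=4,8,\dots,2^{m+1}$. The pile-up is then at least of order $\log\log n$.

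By Lemma 1 and Parseval's relation, Theorem 1 follows from the next result.

**Theorem 3** *For each $n=2^J\ge2$ there is a $B_0$-multiscale basis in which the coefficient vector $\mu$ of every $s$ satisfies*

$$\#\{i:\mu_i\ne0\}\le CL(s)\log n,\qquad \pi(\mu)\le CL(s)\alpha(n).$$

### 2.2 Construction of the Basis

We build vectors called *carriers*, whose partial sums are nonnegative and leave zero almost as fast as a square root. The other vectors, called *guests*, are mixed with carriers of larger scale, which hide their zeros.

Assume $J\ge14$, since for smaller $J$ any basis will do. Regard the indices as a circle. A *cell* is an arc $(k2^j,(k+1)2^j]$. If $\psi$ has sum zero and is supported in an arc of length at most $n/2$, compute $S\psi$ from the start of that arc and set it to zero off the arc. Summation by parts gives

$$\langle s,\psi\rangle=\sum_x\{s(x)-s(x+1)\}\,S\psi(x).\tag{1}$$

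**Step 1: interleaved Haar systems.** Give each index the *colour* equal to its residue modulo 8. Even colours use the cells. Odd colours use the cells translated by $\lfloor n/3\rfloor$.

For each colour and each of its arcs of length $2^j$, $4\le j\le J$, define a Haar vector $h$. It equals $2^{-(j-3)/2}$ at points of that colour in the first half of the arc, the negative of this at those in the second half, and zero elsewhere. Together with the eight normalized indicators of the colours, these vectors form an orthonormal basis.

For $j<J$ we have $0\le Sh\le2^{j/2}$. The two grids of spacing $2^j$ are at least $2^j/3-1$ apart. Hence, if $7\le j<J$ and $h,h'$ are Haar vectors of length $2^j$, of an even and an odd colour, whose arcs both contain $\tau$, then

$$Sh(\tau)+Sh'(\tau)\asymp2^{j/2}.\tag{2}$$

**Step 2: ends, zones and leaves.** For $12\le l\le J-2$, a *frame* of level $l$ is an arc $T=(p,p']$ of length $2^{l+1}$, with $p$ an odd multiple of $2^{l-1}$. It has a left *end* at $p$ and a right end at $p'$, both of level $l$. The position of an end determines its level.

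For $10\le j\le l$, *zone* $j$ of the left end is $(p+2^{j-1},p+2^j]$, and zone $j$ of the right end is $(p'-2^j,p'-2^{j-1}]$. Zones $l-1$ and $l$ of the two ends make up the *core* of $T$. Consecutive cores overlap, and every arc of length at most $2^{l-1}$ lies in a core of level $l$.

Each zone is a cell, and a cell is a zone of at most one left end and one right end. Assign to each zone one of the colour pairs $\{0,1\},\dots,\{6,7\}$, according to whether its end is left or right and whether its cell has even or odd index $k$. The *leaves* of zone $j$ are the Haar vectors of these two colours and length $2^{j-3}$ whose arcs meet the zone.

A zone has eight or nine leaves. They lie in $T$, at distances between $3\cdot2^{j-3}$ and $9\cdot2^{j-3}$ from the end. No Haar vector is a leaf twice, because distinct zones of the same length and colours are separated by at least that length.

**Step 3: carriers.** A *profile* of level $l$ is a function $r$ on $\{0,\dots,l\}$ with

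$$0\le r(j)\le2\log_2(1+l-j),\qquad |r(j+1)-r(j)|\le2,\qquad \sum_j2^{-r(j)}\le6.\tag{3}$$

Each end $e$ receives a profile $r_e$ of its level, to be specified in Section 2.3.

**Lemma 2** *The leaves of $e$ can be arranged from left to right, in nondecreasing order of zone, as the leaves of a full binary tree in which those of zone $j$ have depth $r_e(j)+O(1)$.*

Join the trees of the two ends of $T$ at a new root, and let $k(u)$ be the depth of a vertex $u$ in the joined tree. At a leaf, let $\varphi_u$ be its Haar vector. At a vertex with children $u',u''$, put

$$\varphi_u=(\varphi_{u'}+\varphi_{u''})/\sqrt2,\qquad d_u=(\varphi_{u'}-\varphi_{u''})/\sqrt2.$$

Replace the leaves by the vectors $d_u$ and the carrier $q_T=\varphi_{\rm root}$. This is an orthogonal change of basis.

A leaf of depth $k$ has weight $2^{-k/2}$ in $q_T$. A point of a zone lies only in leaves of that zone and its neighbours. Thus (2) and (3) give

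$$Sq_T(\tau)\asymp2^{\{j-r_e(j)\}/2}\qquad\text{for $\tau$ in zone $j$ of an end $e$ of $T$}.\tag{4}$$

In particular, $Sq_T\asymp2^{l/2}$ on the core and on the two zones adjoining it.

**Step 4: mixing.** The guests are the $d_u$ and the unused Haar vectors. Give each an integer *size* $\rho$ and an arc of length $2^\rho$ containing its support.

- An unused Haar vector keeps its arc.
- The vector $d_{\rm root}$ has arc $T$ and size $l+1$.
- List the internal vertices of an end's tree in postorder: left subtree, right subtree, vertex. If $i(u)$ vertices follow $u$, give $d_u$ the size $\rho=l+1-\lfloor i(u)/C_1\rfloor$. Its arc is the subarc of $T$ of length $2^\rho$ adjoining that end.

To choose $C_1$, suppose the last leaf below $u$ is in zone $j$. A vertex following $u$ is either an ancestor of $u$ or has all its leaves further to the right. There are at most $2\log_2(1+l-j)+C$ of the first kind and $9(l-j+1)$ of the second. For a suitable $C_1$, therefore, $i(u)<C_1(l-j+1)$. Then $\rho\ge j+1$, so the arc contains the support of $d_u$. Sizes are nondecreasing in postorder.

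An end producing guests of size $\rho$ lies at a multiple of $2^{\rho-2}$ and produces boundedly many of them. Each point consequently lies in $O(1)$ guest arcs of each size.

Fix an integer $\Delta\ge8$. If $\rho+\Delta\le J-2$, assign a guest of size $\rho$ to a *host* frame of level $\rho+\Delta$ whose core contains its arc. Guests with the same arc get the same host. For a frame of level $l$, the sum of $|Sg(\tau)|$ over its guests $g$ is at most $C2^{(l-\Delta)/2}$ on the core and is zero elsewhere. Neither this $C$ nor the constants in (4) depend on $\Delta$. We can thus fix $\Delta$ so that

$$\sum_{g\text{ a guest of }T}|Sg(\tau)|\le\tfrac13Sq_T(\tau)\qquad\text{for all }\tau.$$

Let $g_1,\dots,g_{N-1}$ be the guests of $T$, so that $N=O(1)$. Replace them and $q_T$ by their discrete cosine transform,

$$\psi_{T,i}=N^{-1/2}\Big\{q_T+\sqrt2\sum_{t=1}^{N-1}\cos\frac{\pi t(2i+1)}{2N}\;g_t\Big\},\qquad0\le i<N.$$

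These orthonormal vectors form the *block* of $T$. They have sum zero, are supported in $T$, and satisfy

$$S\psi_{T,i}(\tau)\asymp Sq_T(\tau)\qquad\text{for all }\tau.\tag{5}$$

Relation (5) persists if any guest terms are deleted from $\psi_{T,i}$.

The basis consists of the blocks, the $O(1)$ guests without hosts, and the eight indicators. Any interval of length at least $2^{14}$ contains a frame of comparable length, so (4) and (5) show that the basis is $B_0$-multiscale. Each point lies in two frames per level, so (1) gives the first bound of Theorem 3.

### 2.3 Choice of Profiles

By (4), a carrier near its end has magnitude determined by $j-r_e(j)$. The sum condition in (3), which reflects the unit norm, prevents $r_e$ from staying bounded. We make $r_e$ small near the magnitudes already taken by coarser carriers.

**Lemma 3** *Consider integer sequences $l_1,j_1,l_2,j_2,\dots$ in $[0,J]$ satisfying*

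$$l_a-2\ge j_a\ge l_{a+1}-1.\tag{6}$$

*There is a rule assigning to each initial segment $(l_1,j_1,\dots,j_{a-1},l_a)$ a profile $r_a$ of level $l_a$ such that, along every sequence, each unit interval contains at most $C\alpha(n)$ of the numbers $j_a-r_a(j_a)$.*

For an end $e$ of level $l$, let $D_e$ be the cell of length $2^{l-2}$ between the end and the core. These cells are nested or disjoint. Since $D_e$ is at distance at least $2^{l-2}$ from every multiple of $2^l$, an inclusion $D_e\subsetneq D_{e'}$ places $D_e$ in a single zone of $e'$, of index at least $l-1$.

List the ends whose cells contain $D_e$ as $e_1,\dots,e_a=e$, in decreasing order of level. Let $l_b$ be their levels, and for $b<a$ let $j_b$ be the zone of $e_b$ containing $D_e$. Then (6) holds. We take $r_e$ to be the profile $r_a$ of Lemma 3.

Now fix $\tau$. The frames whose cores contain $\tau$ have $Sq_T(\tau)\asymp2^{l/2}$, with at most two per level. Every other frame containing $\tau$ has an end with $\tau\in D_e$. Those ends form a chain as above, and (4) and Lemma 3 apply to all but the last of them. Hence

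$$\pi\big((Sq_T(\tau))_T\big)\le C\alpha(n)\qquad\text{for every }\tau.\tag{7}$$

With (5), this controls the contribution of one jump. Several jumps require a further argument, because large contributions can cancel and leave many coefficients of similar size. Sections 5.4 and 5.5 supply it.

### 2.4 Implementation

Once the trees and hosts have been tabulated, the transform consists of eight Haar cascades, fewer than $n$ two-point rotations, and cosine transforms of bounded length on disjoint sets of coordinates. The transform and its inverse take $O(n)$ operations.

## 3 No Multiscale Basis Does Better

We first force a pile-up for a single step. We may take $B$ to be an integer. Say that $\psi$ *sits at $\epsilon$ on $U$* if $\epsilon\le|S\psi(\tau)|\le4\epsilon$ for all $\tau\in U$. Put

$$B_1=10B^2,\qquad F_0(m)=25^mB_1,\qquad F_{g+1}(m)=F_g^{(m)}(B_1).$$

**Lemma 4** *Consider a $B$-multiscale basis. Let $g\ge0$ and $m\ge1$ be integers, let $\epsilon_0\ge1$, and let $V$ be an interval with $|V|\ge F_g(m)\epsilon_0^2$. There are numbers $\epsilon_t\ge5\epsilon_{t-1}$, $1\le t\le m$, and an interval $U\subset V$ with $|U|\ge B_1\epsilon_m^2$, such that for each $1\le t\le m$ at least $g$ basis vectors supported in $V$ sit at $\epsilon_t$ on $U$.*

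*Proof.* For $g=0$, take $U=V$ and $\epsilon_t=5^t\epsilon_0$. Assume the statement for $g$, and apply it with some integer $M$ in place of $m$.

The interval $U$ without its first point supports a basis vector $\psi$ with $\max|S\psi|\ge3\epsilon_M$. This vector differs from those already found, because $S\psi$ vanishes at the first point of $U$.

For each $t$, let $b_t$ be the first point with $|S\psi|\ge3\epsilon_t$, and let $a_t$ be the last earlier point with $|S\psi|<\epsilon_t$. Since $|\psi(i)|\le1$, the vector $\psi$ sits at $\epsilon_t$ on $U_t=(a_t,b_t]\subset U$. The $U_t$ are disjoint, so the Cauchy–Schwarz inequality gives

$$\sum_{t=1}^M\frac{4\epsilon_t^2}{|U_t|}\le\sum_{t=1}^M\sum_{i\in U_t}\psi(i)^2\le1.$$

For some $t$, therefore, $|U_t|\ge M\epsilon_t^2$, and $g+1$ vectors sit at $\epsilon_t$ on $U_t$.

Taking $M=B_1$ proves the case $(g+1,1)$. Given the case $(g+1,m)$, take $M=F_{g+1}(m)$ and apply that case inside $U_t$, with $\epsilon_t$ in place of $\epsilon_0$. This produces $m$ further magnitudes. Since $F_g(M)=F_{g+1}(m+1)$, the case $(g+1,m+1)$ follows. ∎

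**Proof of Theorem 2.** Choose an integer $K=K(B)\ge2$ such that $2^K\ge B_1+K$ and $F_0(m)+K\le A_2(m+K)$ for all $m\ge1$. Then $F_g(m)+K\le A_{g+2}(m+K)$ for all $g$, by the induction step

$$F_g^{(m)}(B_1)+K\le A_{g+2}^{(m)}(B_1+K)\le A_{g+2}^{(m)}\{A_{g+3}(K)\}=A_{g+3}(m+K).$$

Let $n$ be so large that $a=\alpha(n)\ge K+3$, and put $M=A_{a-1}(a-2)$. Then $F_{a-3}(1)\le M$, while

$$n>A_{a-1}(a-1)=A_{a-2}(M)\ge2^M\ge M^2.$$

So Lemma 4, with $g=a-3$ and $m=\epsilon_0=1$, applies to every interval of length $\lfloor n^{1/2}\rfloor$.

Take $\sigma=1$. If $E\|\hat f\|^2>\log^2n$ at $f=0$, there is nothing to prove, since $n\mathcal R(PC,0)=1$. Otherwise consider $\lfloor n^{1/2}\rfloor$ disjoint intervals of length $\lfloor n^{1/2}\rfloor$. In one of them, $V$, every $\psi_i$ supported in $V$ satisfies

$$E\eta_i(z)^2\le2n^{-1/2}\log^2n,\qquad z\sim N(0,1).$$

For such $i$ and $|\theta|\le\frac12(\log n)^{1/2}$, a change of measure and the Cauchy–Schwarz inequality give

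$$|E\eta_i(\theta+z)|\le e^{\theta^2/2}\{E\eta_i(z)^2\}^{1/2}\le2n^{-1/8}\log n=o(1).$$

Lemma 4 provides $\tau$, $\epsilon$ and $a-3$ of these vectors with $\epsilon\le|S\psi_i(\tau)|\le4\epsilon$. Let $f$ equal $(\log n)^{1/2}/(8\epsilon)$ up to $\tau$ and zero afterwards. Its coefficients on these vectors have magnitudes between $\frac18(\log n)^{1/2}$ and $\frac12(\log n)^{1/2}$. Their squared biases alone give

$$E\|\hat f-f\|^2\ge(a-3)\{1-o(1)\}\log n/64.$$

Since $n\mathcal R(PC,f)\le2$ and $a\to\infty$, the theorem follows. ∎

## 4 Discussion

### 4.1 Variations on the Nonlinearity

Theorem 1 fails for soft thresholding. In a $B$-multiscale basis, the vector supplied for a long interval $V$ has $S\psi\ne0$ on a subinterval of length at least $|V|/(4B^2)$, by the Cauchy–Schwarz inequality. Remove the first point of that subinterval and repeat. This yields a step with at least $c_B\log n$ nonzero coefficients.

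As the height of the step grows, soft thresholding at $\lambda\sigma$ pays $(1+\lambda^2)\sigma^2$ for each of them. When $\lambda^2\asymp\log n$, as for RiskShrink, the factor is therefore at least of order $\log^2n$. The same example shows that no multiscale basis removes the logarithm from the comparison of ideal risks in Theorem 5 of Donoho and Johnstone (1994). Our gain comes from arranging that few of the nonzero coefficients are near the threshold at once.

### 4.2 Relation to Other Estimators

The closest published bound we know for thresholding in a fixed basis is the original $\log^2n$. Lin, Sharpnack, Rinaldo and Tibshirani (2016, Remark 4) record this rate both for wavelet denoising and for the unbalanced Haar method of Fryzlewicz (2007).

A single logarithm is attained by penalized least squares; see Birgé and Massart (2001) and Fan and Guan (2018, Theorem 3.1). Donoho (1997) connects partition selection with selection of a basis. These procedures choose the partition or basis from the data, so Theorem 2 does not apply to them. Nor does it apply to block rules, thresholds estimated from the data, or redundant transforms.

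### 4.3 Sources of the Methods

1. The inverse Ackermann function is familiar from set union (Tarjan, 1975), range queries (Yao, 1982) and Davenport–Schinzel sequences (Hart and Sharir, 1986). The double inductions in Lemmas 3 and 4 follow the pattern of that literature, although we use none of its theorems.

2. Translating a dyadic grid by one third is a standard device in harmonic analysis; see Mei (2003). Our zones form a Whitney decomposition. Lemma 2 is a variant of alphabetic coding (Gilbert and Moore, 1959). Lemma 5 below is a packing argument of the kind behind well-separated pair decompositions (Callahan and Kosaraju, 1995).

3. The bias bound in Section 3 is the argument for the constrained risk inequality of Brown and Low (1996).

### 4.4 Limitations

We have not decided whether a basis violating Definition 1 can attain $O(\log n)$. The construction treats piecewise constants, and we claim no analogue for higher degrees. Its constants are far too large to suggest an advantage over wavelets at practical sample sizes.

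## 5 Appendix: Proofs

### 5.1 Proof of Lemma 1

Put $\lambda=(2\log n)^{1/2}$ and $G(x)=\int_x^\infty z^2\phi(z)\,dz$, where $\phi$ is the standard normal density. The risk in one coordinate with mean $t$ is

$$\varrho(t)=G(\lambda-t)+G(\lambda+t)+t^2P(|t+z|\le\lambda).$$

The first two terms form an even function with uniformly bounded second derivative. Hence $\varrho(t)\le\varrho(0)+Ct^2$, and $n\varrho(0)\le C\lambda$. For $|t|\ge2\lambda$, Chebyshev's inequality gives $\varrho(t)\le5$.

If $|\mu_i|\le4\lambda$, then $\varrho(\theta_i)\le\varrho(0)+C\mu_i^2+C(\theta_i-\mu_i)^2$. Grouping magnitudes dyadically shows that these $\mu_i^2$ sum to at most $C\lambda^2\pi(\mu)$.

If $|\mu_i|>4\lambda$, then either $|\theta_i|\ge2\lambda$ or $|\theta_i|\le|\theta_i-\mu_i|$. In both cases $\varrho(\theta_i)\le5+\varrho(0)+C(\theta_i-\mu_i)^2$. Summing proves the lemma. ∎

### 5.2 Proof of Lemma 2

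Divide $[0,1)$ into consecutive half-open intervals $E_{10},\dots,E_l$, with lengths $\omega_j$ proportional to $2^{-r_e(j)}$. By (3), which forces $r_e(l)=0$, we have $\omega_j\asymp2^{-r_e(j)}$. Neighbouring lengths differ by a factor of at most 4.

Call a dyadic subinterval $D$ *short* if $|D|\le\omega_j$ whenever it meets $E_j$. The maximal short intervals form a finite partition of $[0,1)$.

Suppose one of them, $D$, meets $E_j$. Its parent meets some $E_i$ with $\omega_i<2|D|$. Either $|i-j|\le1$, or the parent contains a neighbour of $E_j$. In both cases

$$\omega_j/8\le|D|\le\omega_j.$$

Between one and eight members of the partition therefore begin in $E_j$. Bisect these until their number equals the number of leaves of zone $j$, and label them by those leaves. The dyadic intervals containing members of the refined partition form the required tree. ∎

### 5.3 Proof of Lemma 3

For $y\ge0$, let $\alpha_g(y)$ be the least integer $t\ge0$ with $A_g(t)\ge y$. These functions are nondecreasing in $y$, and $\alpha_g(y)\le\lceil\log_2y\rceil$ for $y\ge1$. Moreover, $\alpha_{g+1}(y)$ is the number of applications of $\alpha_g$ needed to bring $y$ to at most 1. Put $m=\alpha(n)$, so that $\alpha_m(n)\le m$.

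**The rule.** Write $x_a=r_a(j_a)$ and $v_a=j_a-x_a$. The $j_a$ decrease strictly, by (6). Call step $a$ a *record* if $x_a>1000m$. Each record will receive a *grade* $g_a\ge1$.

A record $b<a$ is *live* at step $a$ if $v_b\le j_{a-1}$. At that step, give the live records within each grade the ranks $i_b=1,2,\dots$ in decreasing order of $v_b$. Define

$$r_a(j)=\min\Big[\,2\log_2(1+l_a-j),\ \min_{b\text{ live}}\{g_b+i_b+2\log_2(1+|j-v_b|)\}\Big].$$

This satisfies (3), since $\sum_b2^{-g_b-i_b}\le1$. If $a$ is a record, put

$$g_a=1+\max\{g_b:\ b\text{ live},\ |j_a-v_b|\le2x_a\},$$

with the empty maximum equal to zero. When $g_a\ge2$, call a maximizing $b$ a *witness* for $a$.

If $2\le g_a\le m+1$, a witness gives $x_a\le m+i_b+2\log_2(1+2x_a)$. Since $x_a>1000m$, it follows that

$$x_a\le2i_b.\tag{8}$$

**Claim.** *Let $g\le m$ and $d\ge0$. At any step $a$, at most $2\alpha_g(d)+1$ live records of grade $g$ have $v_b\ge j_{a-1}-d$.*

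List these records as $b_1<\dots<b_N$, and let $b<b'$ be consecutive in the list. Since $v_b\le j_{a-1}\le j_{b'}$, record $b$ was live at step $b'$. The two grades are equal, so

$$v_b<j_{b'}-2x_{b'}.\tag{9}$$

Hence $x_{b'}<v_{b'}-v_b\le d$. Also

$$j_{b'-1}\le j_b=v_b+x_b.\tag{10}$$

We now use induction on $g$. If $g=1$, then (6), (9) and (10) give $l_{b'}-j_{b'}\le x_b+1$. Thus $x_{b'}\le2\log_2(2+x_b)\le x_b/2$, and $N\le\alpha_1(d)+1$.

If $g\ge2$, a witness $w$ for $b'$ has $v_w>v_b\ge j_{b'-1}-x_b$, by (9) and (10). By induction, its rank at step $b'$ is at most $2\alpha_{g-1}(x_b)+1$. So (8) gives

$$x_{b'}\le4\alpha_{g-1}(x_b)+2.$$

For three consecutive records $b,b',b''$, using $x_{b'}>1000$, we obtain

$$x_{b''}\le4\lceil\log_2x_{b'}\rceil+2\le(x_{b'}-2)/4\le\alpha_{g-1}(x_b).$$

Whenever $2+2t\le N$, therefore, $1<x_{b_{2+2t}}\le\alpha_{g-1}^{(t)}(d)$. This forces $t<\alpha_g(d)$ and proves the claim.

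**Conclusion.** The claim with $d=n$ covers all live records, so at most $2m+1$ of grade $m$ are live at once. A first record of grade above $m$ would have grade $m+1$, and (8) would give $x_a\le4m+2$. This is impossible for a record. All grades are thus at most $m$.

If records $b<a$ satisfy $|v_a-v_b|\le1$, then $b$ is live at step $a$ and $|j_a-v_b|\le2x_a$. Hence $g_a>g_b$. A unit interval therefore contains the values $v_a$ of at most $m$ records. It contains those of at most $1000m+2$ other steps, since these have distinct integers $j_a\in[v_a,v_a+1000m]$. ∎

### 5.4 Two Counting Lemmas

Let $X$ be a set of at most $L$ indices. Given $K\ge1$, call a cell of length $2^j$ *busy* if, within distance $K2^j$ of it, there are two points of $X$ at least $2^j/K$ apart.

**Lemma 5** *There are at most $C_KL$ busy cells.*

*Proof.* Put $X_j=X$ for $j\le0$. For $j\ge1$, let $X_j$ be a maximal $2^j$-separated subset of $X_{j-1}$. Every point of $X$ is within $2^{j+1}$ of $X_j$.

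For a sufficiently large integer $t=t(K)$, a busy cell of length $2^j$ has two distinct points of $X_{j-t}$ within distance $(K+1)2^j$. They cannot both belong to $X_{j+t}$. Charge the cell to one that does not. A point leaves the sets $X_j$ at most once, so it is charged for at most $2t$ values of $j$, and by $O(K)$ cells for each. ∎

**Lemma 6** *Suppose that*

$$\theta_i=Av_i+\Sigma_i,\qquad \Sigma_i=\sum_t\beta_{it}2^{-\nu_{it}/2},$$

*where each sum has at most $K$ terms, the $\nu_{it}$ are integers, and all $\beta_{it}$ belong to a set of at most $K$ real numbers. Let $v_i\ge0$, with $v_i>0$ when the sum is nonempty. Suppose each unit interval contains, with multiplicity, at most $K$ of the $\nu_{it}$ and at most $K$ of the numbers $\nu^*_{it}=\nu_{it}+2\log_2v_i$. Then $\pi(\theta)\le3\pi(v)+C_K$.*

*Proof.* We first find a set $\Gamma$ of at most $C_K$ numbers such that every nonzero $\Sigma_i$ is within a factor 2 of $\beta2^{-\nu_{it}/2}$, for some $\beta\in\Gamma$ and some $t$.

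Delete the zero terms. If the largest term exceeds $2K$ times each other term in magnitude, it serves. Otherwise the two largest are within a factor $2K$. Given their coefficients, the difference of their integer exponents then has only $O(\log 2K)$ possible values. Merge them into one term, keeping either exponent. The new coefficient belongs to a set that is independent of $i$ and has size bounded in terms of $K$. After at most $K$ mergers we obtain $\Gamma$.

Now let $\epsilon\le|\theta_i|\le2\epsilon$. There are three cases.

- If $|\Sigma_i|\le|Av_i|/2$, then $|Av_i|\in[2\epsilon/3,4\epsilon]$. This allows at most $3\pi(v)$ indices.
- If $|Av_i|\le|\Sigma_i|/2$, then $|\Sigma_i|\in[2\epsilon/3,4\epsilon]$. Given $\beta$, this confines some $\nu_{it}$ to an interval of bounded length.
- Otherwise $|Av_i|$ and $|\Sigma_i|$ are within a factor 2. Given $\beta$, this confines some $\nu^*_{it}$ to an interval of bounded length.

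The last two cases allow at most $C_K$ indices. ∎

### 5.5 Theorem 3: Several Jumps

It remains to bound $\pi(\mu)$. Let $L=L(s)$, and let $X$ be the set of $x$ on the circle with $a_x=s(x)-s(x+1)\ne0$. Then $|X|\le L$. We use Lemma 5 with $K=2^{\Delta+20}$.

The pile-up number is subadditive over a partition of the coordinates. It therefore suffices to discard $O(L)$ coordinates and divide the remaining nonzero ones into $O(L)$ families, each with pile-up $O(\alpha(n))$. We begin by discarding the $O(1)$ vectors outside the blocks.

**(a) Clusters.** By (1), only frames containing a jump matter. For such a frame $T$, of level $l$, let $Z_T$ be the set of jumps within $2^l$ of $T$. Discard its block if $\operatorname{diam}Z_T>2^{l-\Delta-20}$. By Lemma 5 this removes $O(L)$ blocks.

Each remaining *cluster* $Z_T$ has diameter smaller than its distance from the other jumps. Two sets with this property are nested or disjoint, so there are fewer than $2L$ distinct clusters. Let $\mathcal T_Z$ be the set of remaining frames with cluster $Z$. It contains $O(1)$ frames per level.

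If $Z$ is a single point, (1), (5) and (7) give the required bound for $\mathcal T_Z$. Otherwise let $\tau$ be the first point of $Z$, let $H=(\tau,\tau+\operatorname{diam}Z]$, and let $\delta=\lceil\log_2|H|\rceil$. Frames in $\mathcal T_Z$ have level at least $\delta+\Delta+20$. For any $\psi$ of sum zero supported in one of them, (1) gives

$$\langle s,\psi\rangle=A\,S\psi(\tau)+\langle\zeta,\psi\rangle,\qquad A=\sum_{x\in Z}a_x.\tag{11}$$

Here $\zeta(i)=\sum_{x\in Z,\,x\ge i}a_x$ on $H$, and $\zeta=0$ elsewhere.

A Haar vector $h$ of length $2^j>2^\delta$ changes value, on its colour, only at that colour's grid of spacing $2^\delta$. This grid cuts $H$ into at most two parts. Hence $2^{j/2}h$ has at most 72 possible restrictions to $H$, and

$$\langle\zeta,h\rangle\in2^{-j/2}\Gamma_Z\qquad\text{for a set }\Gamma_Z\text{ with }|\Gamma_Z|\le72.\tag{12}$$

**(b) Special ends.** Relation (12) does not cover leaves shorter than $H$. We isolate the ends that can supply such leaves.

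An end contributing leaves to a block of $\mathcal T_Z$ has level at least $\delta+19$, so it lies at a multiple of $2^{\delta+18}$. Call an end of such a level *special for $Z$* if it is within $2^{\delta+16}$ of $\tau$. There are at most two. Discard the blocks of $\mathcal T_Z$ that involve the carrier or $d_{\rm root}$ of a frame with a special end. This costs at most four blocks per cluster.

For an end $e$, *mark* each leaf whose arc contains a jump, together with its ancestors in the tree of $e$. Let $m_e$ be the number of marked leaves. Unmarked internal vertices have $\langle s,d_u\rangle=0$.

Divide the marked internal vertices into at most $3m_e$ *runs*. A run is either a single vertex with two marked children, or a maximal vertical chain of vertices with one marked child each. The recursion of Step 3 shows that

$$\langle s,d_u\rangle=\pm\beta\,2^{k(u)/2},\qquad\text{with $\beta$ constant on each run}.\tag{13}$$

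Each run is consecutive in the postorder listing of the marked internal vertices.

We claim that there are $O(L)$ pairs consisting of a cluster $Z$ and a run of an end special for $Z$ that has a vertex hosted in $\mathcal T_Z$.

Fix $e$. In postorder, the guest arcs of its marked vertices increase by inclusion, and each contains a jump. The clusters of their hosts, among those retained in (a), therefore also increase by inclusion. Since neither the run nor the cluster returns to an earlier value, $e$ accounts for at most

$$3m_e+\#\{Z:e\text{ is special for }Z\}$$

pairs.

Let $j_0$ be the lowest zone of $e$ with a marked leaf. Every zone $j\ge j_0+3$ with a marked leaf is busy, by the distances recorded in Step 2. So $m_e$ is at most 27 plus nine times the number of busy zones of $e$. Each cell is a zone at most twice, and at most $4L$ ends are ever special. Lemma 5 now proves the claim.

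For each such pair, find the lowest level at which the run has a vertex hosted in $\mathcal T_Z$, and discard the blocks of $\mathcal T_Z$ at that level. These levels cut the sets $\mathcal T_Z$ into $O(L)$ families in all. Because sizes are monotone in postorder, each family involves at most one run of each special end.

**(c) One family.** Let $\psi$ be a basis vector in such a family, belonging to a frame $T$ of level $l$. Obtain $\psi^\circ$ by deleting the guests that come from special ends, and put $v_\psi=S\psi^\circ(\tau)$. By (5) and (7),

$$v_\psi\asymp Sq_T(\tau),\qquad\pi(v)\le C\alpha(n).$$

Suppose a leaf occurring in $\psi^\circ$ meets $H$ and belongs to zone $j$. Its end is more than $2^{\delta+16}$ from $\tau$, so $j\ge\delta+15$ and (12) applies. Also, $\tau$ lies in that zone or an adjacent one. Each end thus supplies only $O(1)$ leaves meeting $H$.

Apply (11) and (12) to $\psi^\circ$, and (13) to the deleted guests. This expresses $\langle s,\psi\rangle$ as $Av_\psi$ plus $O(1)$ terms $\beta2^{-\nu/2}$. Throughout the family the $\beta$ belong to a set of bounded size, because the cosine transforms have bounded length.

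The terms are of four kinds. In the table, $j$ and $k$ are the zone and depth of a leaf meeting $H$.

| Kind | Source | $\nu$ | $2\log_2v_\psi$, up to $O(1)$ |
|---|---|---|---|
| 1 | Haar guest meeting $H$ | $l-\Delta$ | $l$ |
| 2 | leaf of the carrier $q_T$ | $j+k$ | $j-k$ |
| 3 | leaf of a retained guest $d_u$ | $j+k-k(u)$ | $l$ |
| 4 | marked vertex $u$ of a special end | $-k(u)$ | $l$ |

The last column follows from (4). For kinds 1, 3 and 4, it uses the fact that $\tau$ is within $2^\delta$ of the core of $T$.

To apply Lemma 6, we check that each kind places $O(1)$ values of $\nu$, and of $\nu^*=\nu+2\log_2v_\psi$, in any unit interval. Recall that a carrier or guest occurs in only $O(1)$ basis vectors.

For kind 1 this holds because there are $O(1)$ blocks per level.

For kind 4 there are at most two runs. Moving up a run increases $\nu$ by one and does not decrease $l$, which gives the bound.

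For kinds 2 and 3, first fix an end, of level $l'$, and one of its $O(1)$ leaves meeting $H$. This leaf occurs in one carrier. As $u$ moves up through its ancestors, $\nu$ again increases by one and $l$ does not decrease. Each end therefore contributes $O(1)$ values per unit interval.

It remains to bound the number of ends that contribute to a given interval. Lemma 2 and (3) give $k\le l'-j+C$, and for kind 3 Step 4 gives $j+1\le l-\Delta\le l'+1$. Consequently

$$\nu,\ \nu^*/2\in[\,j-C,\ l'+C\,].$$

A number $x$ belongs to this range only if the end lies within $O(2^x)$ of $\tau$ and has level at least $x-C$. The positions of such ends are at least $c2^x$ apart, so there are $O(1)$ of them.

Lemma 6 now gives pile-up $O(\alpha(n))$ for the family. Summing over the $O(L)$ families and the discarded coordinates proves Theorem 3, and with it Theorem 1. ∎
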